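# Reordering the Steps of the Wolfe-Atwood Algorithm for Minimum-Volume Enclosing Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wolfe-Atwood algorithm converges linearly, at a rate governed by a data-dependent constant $M$. We ask what can be gained by making the same exact line searches in another order, starting near the optimum on the optimal face. For almost all data with at least three contact points, and almost every such start, no order converges faster than linearly; we bound the rate explicitly. Yet the order alone can remove $M$ from the rate. We give families with $M\to\infty$, one with five points in $\mathbb R^3$, in which the usual rule needs $\Omega(M\ln(1/\epsilon))$ steps from an open set of starts, while a single periodic order needs $O(M+\ln(1/\epsilon))$ from every nearby start.

**Keywords:** Linear convergence, away steps, minimum-volume ellipsoids, selection rules, products of projections.

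## 1 Introduction

Let the columns of $X=[x_1,\dots,x_m]$ span $\mathbb R^n$, with $n\ge2$. The smallest origin-centered ellipsoid containing them is $\{x:x^TH_*x\le n\}$, where $H_*$ solves

$$(P)\qquad \min_{H\succ0}\ -\ln\det H,\qquad x_i^THx_i\le n,\quad i=1,\dots,m.$$

With $U:=\mathrm{Diag}(u)$, the dual of this minimum-volume enclosing ellipsoid (MVEE) problem is the D-optimal design problem

$$(D)\qquad \max_u\ g(u):=\ln\det XUX^T,\qquad \textstyle\sum_iu_i=1,\quad u\ge0.$$

The methods of Fedorov [5] and Khachiyan [7] move $u$ toward a vertex of the simplex, using an exact line search. Atwood [2] also allowed moves away from a vertex, as had Wolfe [15], and Todd and Yildirim [14] bounded the complexity of the resulting WA-TY method.

Ahipasaoglu, Sun, and Todd [1] proved that this method converges linearly. They showed that the optimality gap is at most $M\delta^2$ when the optimality conditions hold to a small tolerance $\delta$, so that asymptotically $O(M\ln(1/\epsilon))$ steps give accuracy $\epsilon$. The constant $M$ depends on the data. Zhao [16] later obtained a global linear rate, which also involves a condition measure, related to those of Lacoste-Julien and Jaggi [8] and Peña and Rodríguez [13]. Li et al. [10] reach high accuracy by switching to steps of another kind after a WA-TY warm start.

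The method has two ingredients: an inexpensive kind of step, and a greedy rule for choosing the vertex. Which of them is responsible for the convergence being only linear, and which for the constant $M$? To separate the two, we keep the steps and allow the vertices to be chosen in any order, even with knowledge of the solution.

In Section 2 we show that linearity is due to the steps. Suppose that $s\ge3$ points touch the optimal ellipsoid. For almost all data, and almost every start near the optimum on the optimal face, the gap after $k$ steps in any order is at least a constant times $(\kappa/2s)^{2k/(s-2)}$. Here $\kappa>0$ is the smallest absolute cosine between two search directions in the Hessian metric. On equiangular data the exponent is sharp to within a factor $4+o(1)$ as $s\to\infty$.

Section 3 contains our main result: the presence of $M$ in the rate can be due entirely to the rule. We let two contact points merge, so that $M\to\infty$. Under mild conditions on the limit, there is an open cone of nearby starts from which the WA-TY method needs $\Omega(M\ln(1/\epsilon))$ steps and another order needs $O(M+\ln(1/\epsilon))$. Under one further inequality, a single periodic order achieves the latter bound from every nearby start. The inequality holds, for example, however one splits a vertex of a regular simplex in dimension $n\ge15$. These results are local, and the orders are constructed from the solution, so we do not propose them as practical methods. Section 4 extends the lower bound to concave maximization on the simplex.

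Particular orders have been compared extensively for coordinate descent and Gauss-Seidel iterations; see Nutini et al. [11], Oswald and Zhou [12], and Lee and Wright [9]. Canon and Cullum [4] gave a sublinear lower bound for the Frank-Wolfe method without away steps. We know of no earlier lower bound for $(D)$ that covers all orders, and of no earlier order whose rate stays bounded away from zero as $M\to\infty$.

Three of our ideas have precedents. Bounding a rate through a determinant goes back to Kahan's theorem on over-relaxation [6]. Lee and Wright [9] analyzed random sweeps for Hessians like those in Lemma 2.3. Bochi and Morris [3] make matrix products contract unusually fast by sending a slow direction into a fast one. They do so by perturbing the matrices, whereas we keep the data fixed and use zigzagging between the two nearby points as a fine adjustment.

## 2 Steps, orders, and a limit on the rate

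Write $w_i(u):=x_i^T(XUX^T)^{-1}x_i$, and let $\gamma(u):=g^*-g(u)$ be the optimality gap. A *step on* $i$ replaces $u$ by the maximizer $u_+=(1-\tau)u+\tau e_i$ of $g$ on the feasible part of this line. Unless nonnegativity cuts the step short,

$$\tau=\frac{w_i(u)-n}{n(w_i(u)-1)}\qquad\text{and}\qquad w_i(u_+)=n. \tag{1}$$

An *order* is an infinite sequence of indices, and a *word* is a finite one. Any selection rule, run from a given start, produces an order. The WA-TY rule maximizes $|w_i(u)-n|$ over the indices with $w_i(u)>n$ or $u_i>0$.

Let $J:=\{i:x_i^TH_*x_i=n\}$ index the *contact points*, and put $s:=|J|$. A feasible $u$ is optimal exactly when it is supported on $J$ and $XUX^T=H_*^{-1}$ (see [1]). We call the data *nondegenerate* if every optimal $u$ is positive on all of $J$. The matrices $x_ix_i^T$, $i\in J$, are then linearly independent. Indeed, the coefficients of a dependence would sum to zero, and we could follow it until some weight vanished. Hence the optimal solution $u^*$ is unique.

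The steps are unaffected by a nonsingular linear transformation of the points. We therefore normalize so that $H_*=nI$, which makes the contact points unit vectors. Using the trace inner product on symmetric matrices, define the unit vectors and cosines

$$a_i:=\frac{x_ix_i^T-I/n}{\sqrt{1-1/n}},\qquad G_{ij}:=\langle a_i,a_j\rangle=\frac{n(x_i^Tx_j)^2-1}{n-1},\qquad i,j\in J.$$

Let $\kappa:=\min_{i\ne j}|G_{ij}|$.

**Lemma 2.1** *For fixed $m\ge n\ge2$, almost every $X$ is nondegenerate and has $\kappa>0$.*

**Proof:** If a contact point has weight zero in some optimal solution, it lies on the boundary of the optimal ellipsoid of the other points. By Fubini's theorem, this happens only on a null set.

Now fix $J$ and distinct $i,j\in J$. Before normalization, put $\phi_l:=x_l/\|x_l\|$, $\nu_l:=u_l^*\|x_l\|^2$, and $S:=\sum_{l\in J}\nu_l\phi_l\phi_l^T$. Since $\|x_l\|^2=n/(\phi_l^TS^{-1}\phi_l)$, the contact points are smooth functions of $(\phi,\nu)$, which ranges over a manifold of the same dimension $ns$. The condition $G_{ij}=0$ reads

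$$n(\phi_i^TS^{-1}\phi_j)^2=(\phi_i^TS^{-1}\phi_i)(\phi_j^TS^{-1}\phi_j).$$

After multiplication by $(\det S)^2$, this is a polynomial equation. It fails when the $\phi_l$ are coordinate vectors spanning $\mathbb R^n$ with $\phi_i\ne\phi_j$. It thus defines a null set, whose smooth image is null. □

From now on the data are nondegenerate. The $a_i$ then span a space $V$ of dimension $s-1$, and their only dependence is $\sum_iu_i^*a_i=0$. On the *optimal face*, consisting of the $u$ supported on $J$, we use the affine coordinate

$$y:=nXUX^T-I\in V.$$

The vertex $e_i$ corresponds to $\sqrt{n(n-1)}\,a_i$, and $u^*$ to $0$. Since $y$ has trace zero,

$$\gamma=\tfrac12\|y\|^2+O(\|y\|^3),\qquad w_i-n=-\sqrt{n(n-1)}\,\langle a_i,y\rangle+O(\|y\|^2)\quad(i\in J). \tag{2}$$

Let $\mathcal N$ be the part of the optimal face on which $\gamma$ is below a small positive threshold. The threshold depends on the instance, and we lower it whenever convenient. No step leaves $\mathcal N$, because steps never increase $\gamma$, and there a step on $i\notin J$ does nothing. We may assume that $\|y\|^2/4\le\gamma\le\|y\|^2$ on $\mathcal N$. By (1) and (2), a step on $i\in J$ is a smooth map

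$$\Phi_i(y)=P_iy+O(\|y\|^2),\qquad P_iy:=y-\langle a_i,y\rangle a_i. \tag{3}$$

Similarly, a fixed word $W$ acts as $P_Wy+O(\|y\|^2)$, where $P_W$ is the corresponding product of projections.

The strong $\delta$-approximate optimality conditions of [1] require $w_i\le(1+\delta)n$ for all $i$, and $w_i\ge(1-\delta)n$ when $u_i>0$. For small $\delta$ they force $u\in\mathcal N$, so the WA-TY method eventually enters $\mathcal N$. We let $M$ be the infimum of the constants for which they imply $\gamma\le M\delta^2$ for all small $\delta$. By (2),

$$M=\frac{n}{2(n-1)\mu^2},\qquad \mu:=\min_{y\in V,\ \|y\|=1}\ \max_{i\in J}|\langle a_i,y\rangle|. \tag{4}$$

By (3), each WA-TY step multiplies the gap by at most $1-\mu^2+o(1)$.

For a bound in the other direction we follow volumes. Each step is singular, but it is invertible on the hypersurface where the previous step ended. Let $\Gamma_i:=\{y\in\mathcal N:w_i=n\}$, and let vol denote $(s-2)$-dimensional surface measure.

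**Lemma 2.2** *Suppose $s\ge3$ and $\kappa>0$. If $\mathcal N$ is small enough, then for distinct $i,j\in J$, all $y,y'\in\Gamma_i$, and all Borel sets $E\subseteq\Gamma_i$,*

$$\|\Phi_j(y)-\Phi_j(y')\|\ge\tfrac\kappa2\|y-y'\|,\qquad \operatorname{vol}\Phi_j(E)\ge\tfrac\kappa2\operatorname{vol}E.$$

**Proof:** By (2), $\Gamma_i$ is a smooth hypersurface with tangent space $a_i^\perp$ at $0$. The derivative at $0$ of $\Phi_j:\Gamma_i\to\Gamma_j$ is the restriction of $P_j$ to $a_i^\perp$. It fixes $a_i^\perp\cap a_j^\perp$. It sends the remaining unit vector, which lies in the plane of $a_i$ and $a_j$, to a vector of length $|G_{ij}|$ in that plane. Its singular values are thus $1,\dots,1,|G_{ij}|$. Both claims follow from continuity of the derivative and the change-of-variables formula. □

**Theorem 2.1** *Suppose the data are nondegenerate, $s\ge3$, $\kappa>0$, and $\mathcal N$ is small enough.*

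*(a) For almost every $u_0\in\mathcal N$ there is $C(u_0)>0$ such that, for every order and every $k$,*

$$\gamma(u_k)\ge C(u_0)\left(\frac{\kappa}{2s}\right)^{2k/(s-2)}.$$

*(b) The starts in $\mathcal N$ from which some order gives $\liminf_k\gamma(u_k)^{1/k}=0$ form a set of Hausdorff dimension at most one.*

**Proof:** Call a word *reduced* if its indices lie in $J$ and consecutive ones differ. Deleting the steps that violate this does not change the result of a word. For a reduced word $i_1,\dots,i_k$ and $\varrho>0$, consider the set of $y\in\Gamma_{i_1}$ that the steps $i_2,\dots,i_k$ take to within $\varrho$ of $0$. By Lemma 2.2, this set has

$$\text{volume at most } C_0\varrho^{s-2}(2/\kappa)^k\quad\text{and}\quad\text{diameter at most }2\varrho(2/\kappa)^k, \tag{5}$$

where $C_0$ is a constant. For each $i_1$ there are fewer than $(s-1)^k$ such words.

(a) Take $\varrho=\varrho_k:=(\kappa/2s)^{k/(s-2)}$. The sets belonging to length $k$ have total volume at most $C_0(1-1/s)^k$. By the Borel-Cantelli lemma, the points lying in infinitely many of them form a null subset of $\Gamma_{i_1}$. The starts sent into this subset by a step on $i_1$ lie on lines joining it to a vertex, so they form a null subset of $\mathcal N$.

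Discard these starts for each $i_1$. From any other start, $\|y_k\|\ge\varrho_k$ for all reduced words of sufficiently large length $k$. Shorter words can be extended without increasing $\gamma$, so the bound holds for all reduced words with a suitable $C(u_0)$. As $\varrho_k$ decreases, it holds for all words.

(b) If the lower limit is zero, then for every $\rho\in(0,1)$ the result of the first step on an index of $J$ lies in infinitely many of the sets with $\varrho=\rho^k$. (If the order reaches $0$ exactly, continue it by any reduced word.) Given $\alpha>0$, choose $\rho$ with $s(2\rho/\kappa)^\alpha<1$. By (5), the $\alpha$th powers of the diameters are then summable. These points therefore form a set of dimension zero, and the lines joining them to the vertices form a set of dimension at most one. □

Dimension one does occur, since a single step solves the problem from any point on a line through $u^*$ and a vertex.

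Note also that $\mu^2\ge\lambda/s$, where $\lambda$ is the least nonzero eigenvalue of $G$. Hence, from almost every start in $\mathcal N$, no order improves the exponent of the WA-TY method by more than a factor $6\lambda^{-1}\ln(2s/\kappa)$. On well-conditioned data little can be gained. We show next that the logarithm in Theorem 2.1 is needed.

**Lemma 2.3** *Let $a_1,\dots,a_s$ be unit vectors with mutual inner products $-1/(s-1)$, and put $r:=s/(s-1)$. Let $\Pi$ be the product of $P_1,\dots,P_s$ in a uniformly random order. For $y$ in the span of the $a_i$,*

$$\mathbb E\|\Pi y\|^2\le\frac{e^2r^3}{s}\|y\|^2,\qquad \mathbb E\langle y,\Pi y\rangle=-\frac{2+r-r^s}{s-1}\|y\|^2.$$

**Proof:** Write $y=\sum_i\xi_ia_i$ with $\sum_i\xi_i=0$. For any $\zeta$ we have $\langle y,\sum\zeta_ia_i\rangle=r\,\xi^T\zeta$ and $\|\sum\zeta_ia_i\|^2\le r\|\zeta\|^2$.

The projection $P_i$ replaces the $i$th coefficient by the mean of the others. If the order is $\pi$, the value $\zeta_t$ written at step $t$ therefore satisfies $(s-1)\zeta_t=s\zeta_{t-1}-\xi_{\pi(t)}$, with $\zeta_0=0$. Thus

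$$\zeta_t=-\frac1{s-1}\sum_{l\le t}r^{t-l}\xi_{\pi(l)}.$$

Now $\mathbb E\xi_{\pi(l)}^2=\|\xi\|^2/s$, and $\mathbb E\xi_{\pi(l)}\xi_{\pi(t)}=-\|\xi\|^2/(s(s-1))$ for $l\ne t$. Since $r^{t-l}\le r^{s-1}<e$, we get $\mathbb E\zeta_t^2\le e^2s\|\xi\|^2/(s-1)^3$. Summing over $t$ proves the first claim. For the second, use $\sum_{l=1}^{t-1}r^l=(s-1)(r^t-r)$ to obtain

$$\mathbb E\sum_t\xi_{\pi(t)}\zeta_t=-\frac{\|\xi\|^2}{s(s-1)}\Big(s-\sum_{t=1}^s(r^t-r)\Big)=-\frac{2+r-r^s}{s-1}\|\xi\|^2.\qquad\square$$

For $s\ge30$ we have $e^2r^3<9$. Choosing the best permutation for each sweep, and using (2) and (3), we obtain

**Proposition 2.1** *Suppose $s\ge30$ and $G_{ij}=-1/(s-1)$ for all $i\ne j$, as happens for $X=I$. From every start in a small enough $\mathcal N$, some order gives $\gamma(u_{ks})\le(9/s)^k\gamma(u_0)$ for all $k$.* □

This order reduces $\ln\gamma$ by about $(\ln s)/s$ per step, while Theorem 2.1 allows about $4(\ln s)/s$.

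## 3 Orders whose rate does not depend on $M$

The bound in Theorem 2.1 does not involve $M$. We now show that no such bound can deteriorate with $M$ for all data.

Fix unit vectors $\bar x_0,\dots,\bar x_q$ and positive weights $\bar u_i$ with $\sum_i\bar u_i\bar x_i\bar x_i^T=I/n$. Fix also a unit vector $z\perp\bar x_0$. We assume:

**(A1)** The matrices $\bar x_i\bar x_i^T$, $0\le i\le q$, and $\bar b:=(\bar x_0z^T+z\bar x_0^T)/\sqrt2$ are linearly independent.

**(A2)** $(\bar x_i^T\bar x_j)^2\ne1/n$ for $i\ne j$.

**(A3)** $(\bar x_0^T\bar x_j)(z^T\bar x_j)\ne0$ for some $j$.

A *splitting family* is a family of normalized nondegenerate instances whose contact points $x_0,x_{0'},x_1,\dots,x_q$ tend to $\bar x_0,\bar x_0,\bar x_1,\dots,\bar x_q$, with $(x_{0'}-x_0)/\|x_{0'}-x_0\|\to z$. Any other points are arbitrary.

Such families always exist. Take $\bar x_0,\ \bar x_0+hz,\ \bar x_1,\dots,\bar x_q$ for small $h>0$, giving each of the first two the weight $\bar u_0/2$. Apply the positive definite map that restores the moment matrix $I/n$. Then scale each point to unit length, absorbing its squared length into its weight. The new weights are positive and optimal, and (A1) makes them unique.

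Define $\theta>0$ and a unit vector $b\perp a_0$ by

$$a_{0'}=\sqrt{1-\theta^2}\,a_0+\theta b.$$

Along the family, $\theta\to0$ and $b\to\bar b$. We use bars for all limits.

We call the indices $0,1,\dots,q-1$ *fast*; note that both $0'$ and $q$ are omitted. The fast vectors span a hyperplane $F$ of $V$, whose limit $\bar F$ is the span of $\bar a_0,\dots,\bar a_q$. Let $v$ be a unit normal to $F$ in $V$, and write

$$b=cv+b_F,\qquad b_F\in F,\quad c>0.$$

By (A1), the vectors $a_0,\dots,a_{q-1},b$ tend to linearly independent limits, so $\bar c>0$. By (A3), $\bar b_F\ne0$; as $\bar b_F\perp\bar a_0$, this gives $q\ge2$. We follow the two quantities

$$\sigma(y):=\langle v,y\rangle,\qquad\beta(y):=\langle b,y\rangle.$$

Fast projections leave the slow component $\sigma$ exactly unchanged. To change it we use the zigzag $Z:=P_0P_{0'}$. For $y\perp a_0$ we have $Zy=y-\theta^2\beta(y)b$, and hence

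$$Z^jy=y-\big(1-(1-\theta^2)^j\big)\beta(y)\,b. \tag{6}$$

In this section $\theta$ is always sufficiently small, and named constants depend only on the limiting configuration. The constants in the remainders $O(\|y\|^2)$ may depend on the instance.

**Lemma 3.1** *Let $R:=P_0P_{q-1}\cdots P_1P_0$. There are constants $\rho_0,\rho_1,\eta_0\in(0,1)$ and $L$ such that:*

*(a) $\|Rf\|\le\rho_0\|f\|$ for $f\in F$, and $\|Rf\|\ge\rho_1\|f\|$ for $f\in F\cap a_0^\perp$;*

*(b) for each $f\in F$, some word $W$ of at most $L$ fast indices gives $|\beta(P_Wf)|\ge\eta_0\|f\|$.*

**Proof:** By compactness of the unit sphere and continuity, it suffices to prove strict versions of these statements for each nonzero $f\in\bar F$.

(a) If $\|\bar Rf\|=\|f\|$, then $f$ is orthogonal to all the fast vectors and so is zero. By (A2) and the singular values found in Lemma 2.2, $\bar R$ is injective on $\bar F\cap\bar a_0^\perp$.

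(b) The span of the vectors $\bar P_Wf$, over all fast words including the empty one, is invariant under the fast projections. With any $y$, it thus contains $\langle\bar a_i,y\rangle\bar a_i$ for each fast $i$. So it contains one fast vector, and then all of them by (A2). It therefore equals $\bar F$, which is not orthogonal to $\bar b$. □

The fast steps shrink the component in $F$ at a constant rate, so the task is to keep $\sigma$ negligible by comparison. By (6), zigzagging can place $\sigma$ within $O(\theta^2\|y\|)$ of zero, provided that $\sigma$ and $\beta$ have the same sign and $\sigma$ is not too large. We can then stop on either side of zero. We choose the side that will match the sign of $\beta$ after the next fast steps, so that the adjustment can be repeated with only a bounded number of zigzags.

Fix a constant $\eta\in(0,\eta_0/4]$, and define

$$t(y):=\frac{\sigma(y)}{c\,\beta(y)},\qquad\mathcal K:=\{y\ne0:\ |\beta(y)|\ge\eta\|y\|,\ \ \theta^2\le t(y)\le1-\eta\}.$$

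**Lemma 3.2** *There is a constant $K$, depending also on $\eta$, with the following property. For each $y\in\mathcal K$ there is a word $W$ of length at most $K+2t(y)/(\eta\theta^2)$ such that $y':=P_Wy$ satisfies*

$$\frac{\|y\|}K\le\|y'\|\le\frac{\|y\|}4,\qquad|\beta(y')|\ge2\eta\|y'\|,\qquad2\theta^2\le t(y')\le K\theta^2. \tag{7}$$

**Proof:** We may assume that $\|y\|=1$ and $\beta(y)>0$. Put $t:=t(y)$ and

$$f:=P_0y-t\beta(y)b,\qquad\beta_*:=\beta(f)=(1-t)\beta(y).$$

Then $\sigma(f)=0$, so $f\in F\cap a_0^\perp$. Also $\eta^2\le\beta_*\le\|f\|\le1$. By (6),

$$Z^jP_0y=f+d_j\beta_*b,\qquad d_j:=\frac{(1-\theta^2)^j}{1-t}-1.$$

Let $j_0$ be the largest $j$ with $d_j\ge0$. Since $t\ge\theta^2$, we have $j_0\ge1$. Moreover, $j_0\theta^2\le-\ln(1-t)\le t/\eta$. From $1\le1+d_{j_0}<(1-\theta^2)^{-1}$ we get

$$\theta^2\le d_{j_0-1}\le3\theta^2,\qquad\theta^2\le-d_{j_0+2}\le3\theta^2. \tag{8}$$

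Fix $p$ with $\rho_0^p\le\eta^2/4$, and let $f_1:=R^pf$. Lemma 3.1(a) gives

$$\rho_1^p\eta^2\le\|f_1\|\le\eta^2/4.$$

By Lemma 3.1(b), choose a fast word $W_1$ with $|\beta(P_{W_1}f_1)|\ge\eta_0\|f_1\|$. Let $j:=j_0-1$ if $\beta(P_{W_1}f_1)>0$, and $j:=j_0+2$ otherwise. Set

$$y':=P_{W_1}R^pZ^jP_0\,y.$$

The corresponding word has the stated length. Fast projections are nonexpansive and preserve $\sigma$, so

$$\|y'-P_{W_1}f_1\|\le3\theta^2,\qquad\sigma(y')=c\,d_j\beta_*.$$

For small $\theta$ we have $3\theta^2\le\eta_0\|f_1\|/4$. Then $\beta(y')$ has the sign of $d_j$, and

$$\tfrac34\eta_0\|f_1\|\le|\beta(y')|\le\|y'\|\le\tfrac54\|f_1\|\le\eta^2/2.$$

This gives the first two parts of (7). Finally, $t(y')=|d_j|\beta_*/|\beta(y')|$. By (8), this is at least $2\theta^2$ and at most $4\theta^2/(\eta_0\rho_1^p\eta^2)$. □

The greedy rule behaves quite differently. It removes the component in $F$ first, and then has nothing with which to cancel $\sigma$.

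**Lemma 3.3** *The ratio $\mu/\theta$ lies between two positive constants. Moreover, there are constants $B,B'$ with the following property. Write $y=\sigma v+f$ with $f\in F$, and let $\Psi(y):=|\sigma|-B\theta\|f\|$. If $\mathcal N$ is small enough, $y\in\mathcal N$, and $\Psi(y)>0$, then a WA-TY step gives $\Psi(y_+)\ge(1-B'\theta^2)\Psi(y)$.*

**Proof:** We have $\sigma(a_i)=0$ for fast $i$, and $\sigma(a_{0'})=c\theta$. The dependence among the $a_i$ gives $\sigma(a_q)=-c\theta u^*_{0'}/u^*_q$, where $u_q^*\to\bar u_q>0$ by (A1). Hence $|\sigma(a_i)|\le A\theta$ for all $i\in J$ and a constant $A$, and so $\mu\le A\theta$.

Conversely, a unit vector attaining the minimum in (4) has $|\beta(y)|\le2\mu/\theta$. Since $a_0,\dots,a_{q-1},b$ tend to independent limits, $\mu/\theta$ is bounded below.

Now let $i$ be the index chosen by the rule, and put $\rho:=\langle a_i,y\rangle$. By (2), $|\rho|\ge\frac12\max_j|\langle a_j,y\rangle|$ on a small $\mathcal N$. Thus $|\rho|\ge\mu\|y\|/2$. Considering only fast $j$, we also get $|\rho|\ge\nu\|f\|$ for a constant $\nu>0$. Write $P_iy=\sigma'v+f'$ with $f'\in F$. Since $\|P_iy\|^2=\|y\|^2-\rho^2$,

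$$|\sigma'|\ge|\sigma|-A\theta|\rho|,\qquad\|f'\|^2\le\|f\|^2-\rho^2+2A\theta|\sigma||\rho|.$$

Take $B:=8A/\nu$, and consider two cases.

If $|\rho|\ge4A\theta|\sigma|$, then $\|f'\|^2\le\|f\|^2-\rho^2/2$. Hence $\|f\|-\|f'\|\ge\rho^2/(4\|f\|)\ge\nu|\rho|/4$, and

$$\Psi(P_iy)\ge\Psi(y)+A\theta|\rho|\ge\Psi(y)+A\theta\mu\|y\|/2.$$

On a small $\mathcal N$, the last term absorbs the remainder in (3).

If $|\rho|<4A\theta|\sigma|$, then $\|f\|\le4A\theta|\sigma|/\nu$, so $\Psi(y)\ge|\sigma|/2\ge\|y\|/4$. Using $\|f'\|\le\|f\|+|\rho|$, we find

$$\Psi(P_iy)\ge\Psi(y)-(A+B)\theta|\rho|\ge\big(1-8A(A+B)\theta^2\big)\Psi(y).$$

On a small $\mathcal N$, the remainder in (3) changes $\Psi$ by at most $\theta^2\Psi(y)$. □

Lemma 3.2 does not apply to the slow direction $v$ itself. To reach $\mathcal K$ from there we use one more assumption.

**(A4)** For some word $W$ in $0,\dots,q$, the number $\omega:=-\langle\bar b_F,\bar P_W\bar b_F\rangle/\|\bar b_F\|^2$ satisfies $\bar c^{\,2}(1+\omega)>1$.

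**Theorem 3.1** *Consider a splitting family satisfying (A1)–(A3), and fix a sufficiently small $\eta>0$. There is a constant $C$ such that every instance with $\theta$ small enough has $C^{-1}\le M\theta^2\le C$, and has a neighborhood $\mathcal N$ on which the following hold.*

*(a) From every $u_0\in\mathcal N$ with $|\sigma(y_0)|\ge C\theta\|y_0\|$, the WA-TY method gives, for all $k$,*

$$\gamma(u_k)\ge\tfrac1{16}\,\sigma(y_0)^2\,(1-C/M)^k.$$

*(b) From every $u_0\in\mathcal N$ with $y_0\in\mathcal K$, some order achieves $\gamma(u_k)\le\epsilon\,\gamma(u_0)$ within*

$$C\big(M+\ln(1/\epsilon)\big)$$

*steps, for all $\epsilon\in(0,1)$. The directions to which both (a) and (b) apply include a spherical cap of radius $1/C$.*

*(c) If (A4) also holds, a single periodic order achieves the bound in (b) from every $u_0\in\mathcal N$.*

**Proof:** The estimate of $M$ follows from (4) and Lemma 3.3.

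(a) If $C\ge2B$, then $\Psi(y_0)\ge|\sigma(y_0)|/2$. Apply Lemma 3.3 repeatedly, and use $\gamma\ge\|y\|^2/4\ge\Psi^2/4$.

(b) For a fixed instance, Lemma 3.2 uses only finitely many words, so the actual result of each is $y'+O(\|y\|^2)$ uniformly. By (7), if $\mathcal N$ is small, this result lies in $\mathcal K$, has norm at most $\|y\|/2$, and has $t\le2K\theta^2$. We can therefore apply the lemma indefinitely. The first word has length at most $K+2/(\eta\theta^2)$, and each later one has length at most $K+4K/\eta$. Every word at least halves $\|y\|$, which proves the bound.

For the last assertion, consider $y=b+b_F$. It has $\sigma=c$, $\beta=1+\|b_F\|^2$, and $t=1/(1+\|b_F\|^2)$. In the limit the first two are positive and the third lies in $(0,1)$. For small $\eta$, both (a) and (b) thus apply to all directions in a cap of fixed radius about this vector.

(c) With $W$ as in (A4), let

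$$\bar y:=\bar P_W(\bar v-\bar c\,\bar b)=\|\bar b_F\|^2\,\bar v-\bar c\,\bar P_W\bar b_F.$$

In the limiting configuration this vector has

$$\sigma=\|\bar b_F\|^2,\qquad\beta=\bar c\,\|\bar b_F\|^2(1+\omega)>0,\qquad t=\frac1{\bar c^{\,2}(1+\omega)}\in(0,1).$$

Take $j:=\lceil D/\theta^2\rceil$. By (6), $Z^jv$ is within $e^{-D}$ of $v-cb$. Hence, for small $\eta$, a large constant $D$, and small $\theta$, we have $P_WZ^jv\in\mathcal K$.

Let $\ell:=\lceil\theta^{-2}\rceil$, and apply Lemma 3.2 to this vector $\ell$ times in succession. Together with the initial steps, we obtain a word of length $O(\ell)$ whose product $T$ satisfies $\|Tv\|\le4^{-\ell}$.

Now fix $p'$ with $\rho_0^{p'}\le1/4$. Since $R$ fixes $v$ and contracts $F$,

$$\|TR^{p'\ell}y\|\le2\cdot4^{-\ell}\|y\|\qquad\text{for every }y\in V.$$

This product again belongs to a word of length $O(\ell)$. On a small $\mathcal N$, the actual steps of that word multiply $\|y\|$ by at most $3\cdot4^{-\ell}\le2^{-\ell}$. Repeating it $\lceil\ell^{-1}\log_4(4/\epsilon)\rceil$ times gives the required accuracy in $O(\ell+\ln(1/\epsilon))$ steps. □

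It remains to show that (A4) can hold.

**Proposition 3.1** *Assumptions (A1)–(A4) hold in each of the following cases.*

*(a) $n=3$; $\bar x_i=(\cos\frac{i\pi}3,\sin\frac{i\pi}3,0)$ for $i=0,1,2$; $\bar x_3=(0,0,1)$; $\bar u=(\frac29,\frac29,\frac29,\frac13)$; and $z=(0,1,\sqrt{24})/5$.*

*(b) $n\ge15$; $\bar x_0,\dots,\bar x_n$ are the vertices of a regular simplex centered at the origin, with equal weights; and $z$ is any unit vector orthogonal to $\bar x_0$.*

**Proof:** (a) The squared inner products are $1/4$ and $0$, which gives (A2). The $(1,3)$ part of $\bar b$ is orthogonal to every $\bar x_i\bar x_i^T$, and its $(1,2)$ part is a nonzero multiple of $\bar a_1-\bar a_2$. This gives (A1), (A3), and $\bar c^{\,2}=24/25$. Since $\langle\bar a_1,\bar a_2\rangle=-1/8$,

$$\bar P_2\bar P_1(\bar a_1-\bar a_2)=-\tfrac18\big(\bar a_1+\tfrac18\bar a_2\big).$$

Thus $\omega=7/128$, and $\bar c^{\,2}(1+\omega)=81/80$.

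(b) Here $\bar x_i^T\bar x_j=-1/n$ for $i\ne j$. So (A2) holds, the $\bar x_i\bar x_i^T$ are independent, and $\langle\bar a_i,\bar a_j\rangle=-1/n$. Both the $\bar x_j$ and the $\bar a_j$ form tight frames with constant $(n+1)/n$, and therefore

$$\|\bar b_F\|^2=\frac n{n+1}\sum_j\frac{2(\bar x_0^T\bar x_j)^2(z^T\bar x_j)^2}{1-1/n}=\frac2{n(n-1)}.$$

This lies in $(0,1)$, which gives (A1) and (A3). Apply Lemma 2.3 to the $n+1$ vectors $\bar a_j$, with $r=1+1/n$. Since $r^{n+1}-r<r(e-1)$, some sweep has

$$\omega\ge\frac{2+r-r^{n+1}}n>\frac{3-e-(e-1)/n}n>\frac1{6n}.$$

Finally, $2/(n(n-1))<1/(6n+1)$ for $n\ge15$, which gives (A4). □

All four assumptions persist under small changes of the limiting configuration, and Theorem 3.1 covers every small $\theta$. The effect therefore does not rest on a numerical coincidence.

Both terms of the bound in Theorem 3.1(c) are necessary. The term $\ln(1/\epsilon)$ is forced by Theorem 2.1, since (A2) keeps $\kappa$ away from zero. For the term $M$, start in the direction $v$. The lengths of the successive projection moves have squares summing to at most $\|y_0\|^2$. Hence $k$ of them change $\sigma$ by at most $A\theta\sqrt k\,\|y_0\|$, and near the optimum every order needs $\Omega(M)$ steps to halve $\|y\|$.

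Some assumption like (A3) is also needed. Suppose $n=2$ and two of three contact points merge. Then $V$ is a plane, and $-a_1$ lies between $a_0$ and $a_{0'}$, so every $G_{ij}^2$ is at least $1-\theta^2$. After the first step on a contact point, each step multiplies the gap by at least $1-\theta^2-o(1)$, whatever the order.

## 4 Concave maximization on the simplex

Steps and orders make sense for the problem

$$(S)\qquad\max_u\ g(u),\qquad\textstyle\sum_iu_i=1,\quad u\ge0,$$

where $g$ is any continuous concave function. Let $u^*$ be a maximizer with support $J$ of size $s\ge3$. Assume that $g$ is twice continuously differentiable near $u^*$, that $\partial_jg(u^*)<\nabla g(u^*)^Tu^*$ for $j\notin J$, and that $-\nabla^2g(u^*)$ is positive definite on the directions of the optimal face.

Use this matrix as the inner product. Let $a_i$ be $e_i-u^*$ scaled to unit length, and define $\kappa$ and $\mathcal N$ as before.

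**Theorem 4.1** *Under these assumptions, if $\kappa>0$, both conclusions of Theorem 2.1 hold for $(S)$.*

**Proof:** Put $y:=u-u^*$. On a small $\mathcal N$ we have $\gamma=\frac12\|y\|^2+o(\|y\|^2)$, and steps on indices outside $J$ do nothing. For $i\in J$, the stepsize solves

$$\nabla g(u+\tau(e_i-u))^T(e_i-u)=0.$$

By the implicit function theorem, the step is continuously differentiable, with derivative $P_i$ at $u^*$. It maps $\mathcal N$ into the $C^1$ hypersurface $\nabla g(u)^T(e_i-u)=0$, whose tangent space at $u^*$ is $a_i^\perp$, and it fixes that hypersurface. The proofs of Lemma 2.2 and Theorem 2.1 use nothing more. □

We leave two questions open. Theorem 2.1 concerns almost every start near the optimum, and it does not decide what happens from a prescribed start such as the center of the simplex. Also, (A4) is only a sufficient condition, and we do not know exactly which splitting families admit a fast order from every nearby start.
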